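# Multi-Scale Analysis of Work-Stealing and the Parallel Cache Complexity of Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized work-stealing (RWS) runs a fork-join program of span $D$ on $P$ processors with $O(PD)$ steals. Known cache analyses give a polynomial overhead for recursions such as edit distance and in-place matrix multiplication. Gu, Napier and Sun left the edit distance case open.

We first show that the steal bound holds at every scale when processor speeds differ by a bounded factor. For any fork-join program and any $w$, steals disturb an expected $O(PD_w)$ maximal tasks of work about $w$. Here $D_w$ is the span after contracting all tasks of work at most $w$. This gives a general cache bound for divide-and-conquer programs on private caches without false sharing. With line size $B$, the leading overhead of in-place matrix multiplication falls from $(Pn)^{1/3}n^2/B$ to $\sqrt P\,n^2/B$. For divide-and-conquer edit distance, the term $\sqrt P\,n^{1.79\ldots}/B$ disappears and only $Pn^{\log_2 3}$ remains.

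We then prove lower bounds for this edit distance algorithm, with adversarial timing, cold caches after steals, and $P$ in a polynomial range. The new bound is tight up to polylogarithmic factors when speeds may differ by a factor $\Theta(\log^2 n)$. In the model of Gu, Napier and Sun, which does not limit the speed of busy processors, the old bound is tight up to such factors.

## 1 Introduction

Most multicore runtime systems schedule nested-parallel programs by **randomized work-stealing (RWS)**. Each steal moves work to a processor whose cache may lack the data. The **parallel cache complexity** $Q_P$ counts the misses in all $P$ private caches, each of size $M$ with lines of size $B$.

Existing analyses start from the $O(PD)$ bound on steals [4]. Acar, Blelloch and Blumofe [1] charge a full cache to each steal. Frigo and Strumpen [10] and Cole and Ramachandran [8, 9] charge for the worst placement of the steals. Either way, a polynomial span causes a polynomial overhead.

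Gu, Napier and Sun [11] reduced the overhead to a polylogarithmic factor for many algorithms, by applying these bounds to subroutines and solving a recurrence. Their method needs the recursion to have no more leaves than input elements. It fails for edit distance, for which they ask for a tight bound. It also fails for in-place matrix multiplication, a headline example of [10].

Our first contribution is a theorem about *where* steals happen. Contract every maximal task of work at most $w$ to one node, and let $D_w$ be the resulting span. If processor speeds are within a factor $\rho$, then in expectation steals disturb only $O(\rho PD_w)$ of the contracted tasks of work above $w/2$. The scheduler is unchanged and does not know $w$. Expensive steals are therefore governed by a span that can be far smaller than $D$.

Our second contribution answers the edit distance question up to polylogarithmic factors, in two timing models. Write $\kappa=\log_2 3$. For $P$ in the ranges of Theorem 4.6, the worst-case cache complexity of the divide-and-conquer algorithm is

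$$\tilde\Theta\Big(\frac{n^2}{BM}+Pn^{\kappa}\Big)\quad\text{with speed ratio }\Theta(\log^2 n),$$

$$\tilde\Theta\Big(\frac{n^2}{BM}+\frac{\sqrt P\,n^{1+\kappa/2}}{B}+Pn^{\kappa}\Big)\quad\text{in the model of [11].}$$

So no analysis can remove the middle term using only the assumptions of [11], and a bound on relative speed does remove it.

In summary:

1. We prove a steal bound at every scale for all fork-join programs, under a bounded speed ratio (Theorem 3.1).
2. We derive a cache bound for balanced programs (Theorem 4.3), which gives the results in Table 1.
3. We prove lower bounds for edit distance (Theorem 4.6) and in-place matrix multiplication (Proposition 4.8).

| Algorithm | Seq. bound | Previous leading overhead [8, 9, 10] | New total overhead | Lower bound |
|---|---|---|---|---|
| Edit distance, 2-way | $\frac{n^2}{BM}$ | $\sqrt P\,\frac{n^{1+\kappa/2}}{B}$ | $Pn^\kappa$ | $Pn^\kappa/\log n$ |
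| Edit distance, $r$-way | $\frac{n^2}{BM}$ | $\sqrt P\,\frac{n^{(3+\epsilon)/2}}{B}$ | $Pn^{1+\epsilon}$ | $Pn/B$ [16] |
| In-place matrix multiplication | $\frac{n^3}{B\sqrt M}$ | $(Pn)^{1/3}\frac{n^2}{B}$ | $\sqrt P\,\frac{n^2}{B}+Pn$ | $\sqrt P\,\frac{n^2}{B}$ |
| In-place Floyd–Warshall | $\frac{n^3}{B\sqrt M}$ | $(Pn\log^2n)^{1/3}\frac{n^2}{B}$ | $\sqrt P\log P\,\frac{n^2}{B}+Pn\log^2 n$ | – |

**Table 1. Expected cache complexity under RWS.** The new upper bounds are for a constant speed ratio. The first lower bound uses speed ratio $O(\log^2 n)$, the second assumes linear speedup, and the third is for lock-step processors with cold caches after steals.

## 2 Preliminaries

### 2.1 Nested Parallelism

A program is a single instruction, a series composition $G_1;G_2$, or a parallel composition $G_1\parallel G_2$. A parallel composition adds a *fork* before and a *join* after its *left branch* $G_1$ and *right branch* $G_2$. The nodes of the parse tree are called **tasks**. Programs are race-free, and their DAGs do not depend on the schedule.

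### 2.2 Work-Span Measure

The work of a task is its number of instructions, and $W$ is the total work. The span $D$ is the number of nodes on a longest path of the DAG.

**Definition 2.1.** For an integer $w\ge1$, a **$w$-chunk** is a maximal task of work at most $w$. Let $G_w$ be the DAG obtained by contracting each $w$-chunk to one node. The **coarse span** $D_w$ is the span of $G_w$.

The $w$-chunks are disjoint, and $D_1=D$.

### 2.3 Randomized Work-Stealing (RWS) Scheduler

Each of $P\ge2$ processors has a deque. A processor is *busy* if it has an assigned instruction, and *idle* otherwise. An execution is a sequence of atomic steps.

- A busy processor executes its instruction. After a fork, it pushes the right branch on the bottom of its deque and continues with the left branch. After any other instruction, it continues with the successor if that is ready. Otherwise it pops the bottom of its deque, or becomes idle if the deque is empty.
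- An idle processor makes an *attempt*. It picks another processor uniformly at random and steals the top entry of that processor's deque, if there is one.

A task is **active** from the assignment of its first instruction until the execution of its last. It is **broken** if the right branch of a fork inside it is stolen. We use three standard properties [2, 4].

- **(F1)** An idle processor has an empty deque. A busy processor's deque holds right branches whose left siblings contain its assigned instruction, with the outermost on top. A pop takes the sibling of the left branch just finished.
- **(F2)** An unbroken task is run by one processor, in serial order and without interruption.
- **(F3)** Every active task contains an assigned instruction. Hence at most $P$ disjoint tasks are active at once.

The first two follow because nothing below a deque entry can be stolen before that entry. For (F3), take a ready instruction of the task, and apply (F1) if it is in a deque.

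An adversary chooses which processor steps next. It sees the past but not future random choices. We consider two restrictions on it.

**Speed ratio $\rho$.** During any stretch in which some processor takes no step, no processor takes more than $\rho$ steps. Thus any $\rho P$ consecutive steps include every processor. Here $\rho$ is an integer, and $\rho=1$ is lock-step execution.

**The GNS model [11].** Between two attempts of one processor, every processor that was busy at the first executes an instruction. Between a failed attempt and that processor's next attempt, every other processor makes $O(1)$ attempts. Busy processors may be arbitrarily fast.

### 2.4 Cache Complexity

Each processor has a private ideal cache, and $M/B$ is at least a sufficiently large constant. As in [10, 11], we ignore false sharing. An instruction costs $O(1)$ misses, and failed attempts cost none.

Following the accounting for dag-consistent memory [3, 10], a processor's cache is emptied when it starts a stolen branch or executes the join of a stolen branch. An unbroken task therefore costs at most its serial cost from an empty cache.

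## 3 Multi-Scale RWS Analysis

Let $N_w$ be the number of broken $w$-chunks of work greater than $w/2$.

**Theorem 3.1.** *For every program, every $w\ge1$ and every adversary with speed ratio $\rho$,*
$$\mathbb E[N_w]=O(\rho PD_w).$$
*Moreover, $N_w=O(\rho P(D_w+\log(1/\epsilon)))$ with probability at least $1-\epsilon$.*

The classical bound for $G_w$ does not imply this. Thieves can steal inside chunks, and the number of attempts can be far larger than $PD_w$. We instead measure progress in both elapsed time and attempts.

Divide the execution into **epochs**. The first part of an epoch lasts $\rho Pw$ steps. The second part lasts until $P$ further attempts have been made. The last epoch may be cut short.

**Lemma 3.2.** *In one epoch, at most $(2\rho+3)P$ chunks of work greater than $w/2$ become broken.*

*Proof.* A steal breaks at most one chunk, so at most $P$ break in the second part.

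A chunk is active when it breaks. By (F3), at most $P$ chunks are active at the start of the first part, and at most $P$ at its end. Any other chunk that breaks in the first part is executed entirely within it. Each such chunk uses more than $w/2$ of the $\rho Pw$ steps, so there are at most $2\rho P$ of them. ∎

The next proof applies the potential function of Arora, Blumofe and Plaxton [2] to $G_w$.

**Lemma 3.3.** *The execution has more than $r$ epochs with probability at most $4\cdot16^{D_w}(3/5)^r$.*

*Proof.* For a node $v$ of $G_w$, let $d(v)$ be the number of nodes on a longest path ending at $v$. Call $v$ *waiting* if its first instruction is in a deque. Give $v$ potential $16^{-d(v)}$ while it is waiting, $16^{-d(v)}/4$ while it is active, and zero otherwise. Let $\Phi$ be the total.

When a waiting node becomes active, $\Phi$ drops by $3/4$ of that node's potential. When an active node finishes, it enables at most one active node and one waiting node, both deeper. Then $\Phi$ drops by at least $11/16$ of its potential. So $\Phi$ never increases.

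Condition on the history up to the start of an epoch. We treat active and waiting nodes separately.

*Active nodes.* By (F3), every $\rho P$ steps execute an instruction of each node that is active at the start of those steps. A node has at most $w$ instructions. So every node active at the start of the epoch finishes in the first part.

*Waiting nodes.* By (F1), the waiting nodes in a deque lie above all entries created inside chunks. Their forks lie on one path, so their depths strictly increase from top to bottom. The top node thus holds at least $15/16$ of the deque's potential.

While that node remains, it stays on top and its owner is busy. Each attempt therefore removes it with probability $1/(P-1)$. It survives the epoch with probability at most $(1-\frac1{P-1})^P\le1/e$.

Since $\frac{15}{16}\cdot\frac34\,(1-\frac1e)>\frac25$, an epoch multiplies the expected potential by at most $3/5$. Initially $\Phi\le1$, and $\Phi\ge16^{-D_w}/4$ until the program ends. Markov's inequality completes the proof. ∎

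*Proof of Theorem 3.1.* By Lemma 3.3, there are $O(D_w)$ epochs in expectation, and $O(D_w+\log(1/\epsilon))$ with probability at least $1-\epsilon$. Apply Lemma 3.2. ∎

For $w=1$, an epoch contains at most $(\rho+1)P$ attempts, so we recover $O(\rho PD)$ expected attempts.

In the GNS model, take $w=1$ and let the first part last $P+1$ attempts instead. Some processor then attempts twice, so all initially assigned instructions are executed. The same proof gives the $O(PD)$ bound of [11].

## 4 Analysis for Parallel Cache Complexity

We review earlier work in Section 4.1 and prove the general cache bound in Section 4.2. Section 4.3 treats edit distance, and Section 4.4 treats the other algorithms of Table 1.

### 4.1 Related Work

An execution with $S$ steals incurs $O(SM/B)$ additional misses [1, 3]. Frigo and Strumpen [10] improved this by a concavity argument. Cole and Ramachandran extended their results to further algorithms [8] and to general schedulers [9]. The leading overheads are $n\sqrt S/B$ for edit distance and $n^2S^{1/3}/B$ for matrix multiplication. Tang and Gao [17] use the former as the processor-oblivious baseline, and obtain better bounds by processor-aware partitioning.

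Our Lemma 4.2 follows [9] in charging misses to tasks that incur steals. The new ingredient is Theorem 3.1, which limits the number of such tasks at each size. Cole and Ramachandran's priority work-stealing [7] also reduces the cost of steals, but it changes the scheduler.

Leiserson, Schardl and Suksompong [15] study worst-case steal counts on trees with adversarial victims. In our lower bounds victims are random, and busy processors must keep moving. One of our constructions uses random delays, an idea from packet routing [14].

### 4.2 Our Approach

**Definition 4.1.** A program is **balanced** if, for some constant $c$, every task $c$ levels below a task $v$ in the parse tree has at most half the work of $v$.

Let $f(w)\ge1$ be a nondecreasing bound on the serial misses, from an empty cache, of any task of work at most $w$.

**Lemma 4.2.** *For every execution of a balanced program and every power of two $g$,*
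$$Q_P=O\Big(\big(1+\tfrac Wg\big)f(g)+\sum_{w=2,4,\dots,g}f(w)N_w\Big).$$

*Proof.* Call a task *split* if it is broken or has work greater than $g$. Ancestors of split tasks are split. If the root is not split, the cost is at most $f(g)$.

Otherwise the instructions are partitioned into the forks and joins of split tasks and the unsplit children of split tasks. By (F2), we may charge $O(f(\min\{g,x\}))$ misses to each split task of work $x$.

A task with work in $(w/2,w]$ lies in a $w$-chunk of work greater than $w/2$. Within one chunk, such tasks form a chain of length at most $c$. So there are at most $2cW/w$ of them, and at most $cN_w$ are broken. Sum the first bound over $w=2g,4g,\dots$ and the second over $w\le g$. ∎

Together with Theorem 3.1, this proves our general bound.

**Theorem 4.3 (Main Theorem).** *For a balanced program, speed ratio $\rho$, and any power of two $g$,*
$$\mathbb E[Q_P]=O\Big(\big(1+\tfrac Wg\big)f(g)+\rho P\sum_{w=2,4,\dots,g}f(w)D_w\Big).$$

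For many recursions the sum is geometric.

**Definition 4.4.** In an **$(a,b,s,\delta)$-recursion**, a call of size $n>1$ consists of $O(1)$ instructions and $a$ calls of size $n/b$. These are composed in a fixed series-parallel pattern with at most $s$ calls on any path. A call of size $1$ has constant work. A call of size $n$ touches $O(n^\delta/B+1)$ cache lines, including its stack.

Write $\lambda=\log_b a$ and $\sigma=\log_b s$.

**Corollary 4.5.** *If $0<\sigma<\lambda$ and $0<\delta<\lambda$, then with speed ratio $\rho$,*
$$\mathbb E[Q_P]=O\Big(\frac{n^\lambda}{BM^{\lambda/\delta-1}}+\Gamma\,\frac{n^\delta}{B}+\rho Pn^\sigma\Big),\qquad
\Gamma=\begin{cases}(\rho P)^{\frac{\lambda-\delta}{\lambda-\sigma}}&\sigma<\delta,\\ \rho P\log M&\sigma=\delta,\\ 0&\sigma>\delta.\end{cases}$$

*Proof.* The program is balanced and has work $\Theta(n^\lambda)$. Let $m=w^{1/\lambda}\le n$. Every call of size at most a small constant times $m$ lies inside a $w$-chunk, so $D_w=O((n/m)^\sigma)$.

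A task of work at most $w$ consists of $O(1)$ instructions and $O(1)$ calls of size $O(m)$. For a small constant $c_0$ and $m\le c_0M^{1/\delta}$, it fits in cache, and $f(w)=O(m^\delta/B+1)$.

Set
$$m_0=\min\{c_0M^{1/\delta},\ n/(\rho P)^{1/(\lambda-\sigma)}\}.$$
If $m_0<1$, then $W=O(\rho Pn^\sigma)$ and we are done. Otherwise choose $g=\Theta(m_0^\lambda)$. Theorem 4.3 gives
$$O\Big(\big(\tfrac n{m_0}\big)^\lambda\big(\tfrac{m_0^\delta}B+1\big)+\rho P\sum_{m\le m_0}\big(\tfrac nm\big)^\sigma\big(\tfrac{m^\delta}B+1\big)\Big),$$
where $m$ ranges over the powers of $2^{1/\lambda}$.

If $m_0=c_0M^{1/\delta}$, the first term is the sequential term of the corollary. Otherwise $(n/m_0)^\lambda=\rho P(n/m_0)^\sigma$, so it is within a constant of the last summand.

The second term is $O\big(\rho Pn^\sigma(1+\frac1B\sum_m m^{\delta-\sigma})\big)$. In the three cases, $\sum_m m^{\delta-\sigma}$ is $O(m_0^{\delta-\sigma})$, $O(\log M)$ and $O(1)$ respectively. Substituting the bound on $m_0$ finishes the proof. ∎

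### 4.3 Edit Distance as an Example

Each cell of the $n\times n$ edit distance table depends on three earlier neighbors and on two characters, stored one per word. The standard algorithm (see [5]) solves the upper-left quadrant, then the two off-diagonal quadrants in parallel, then the last quadrant.

For $n=2^L$ the program is $E_L$, where $E_0$ computes one cell and
$$E_{i+1}=E_i\,;\,(E_i\parallel E_i)\,;\,E_i .$$
The work of $E_i$ satisfies $W_{i+1}=4W_i+2$, so $4^i\le W_i\le2\cdot4^i$. It suffices to store the latest value on each diagonal, so this is a $(4,2,3,1)$-recursion. The same program computes longest common subsequences.

**Theorem 4.6.** *The following hold for this algorithm and sufficiently large $n$.*

*(a) With speed ratio $\rho$,*
$$\mathbb E[Q_P]=O\Big(\frac{n^2}{BM}+\rho Pn^\kappa\Big).$$

*(b) If $P=3\cdot2^p\le n^{0.3}$, an adversary with speed ratio $O(\log^2n)$ forces*
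$$\mathbb E[Q_P]=\Omega\Big(\frac{n^2}{BM}+\frac{Pn^\kappa}{\log n}\Big).$$

*(c) In the GNS model,*
$$\mathbb E[Q_P]=O\Big(\frac{n^2}{BM}+\frac{\sqrt P\,n^{1+\kappa/2}}{B}+Pn^\kappa\log n\Big).$$
*If $4\log_2^3n\le P\le n^{0.4}$, an adversary in that model forces*
$$\mathbb E[Q_P]=\Omega\Big(\frac{n^2}{BM}+\frac{\sqrt P\,n^{1+\kappa/2}}{B\log^3n}+\frac{Pn^\kappa}{\log^6n}\Big).$$

Part (a) is Corollary 4.5.

The upper bound in (c) is essentially that of [8, 10]. To derive it here, let $S$ be the number of steals, so that $N_w\le S$. Apply Lemma 4.2 with $\sqrt g=\Theta(\min\{c_0M,n/\sqrt{S+1}\})$. Then use $\mathbb E[S]=O(Pn^\kappa)$ and Jensen's inequality.

The term $\Omega(n^2/(BM))$ holds for every execution, by the argument of [12]. A stretch with $M/B$ misses sees at most $2M$ characters, so it computes at most $M^2$ cells. A processor with $q<M/B$ misses in total computes at most $(qB)^2\le qBM$ cells. Hence any processor with $q$ misses computes at most $2qBM$ cells.

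It remains to build the two adversaries.

#### 4.3.1 Building Blocks

Both adversaries work in **rounds**. In a round, every busy processor first executes at least one instruction. Then every idle processor makes one attempt, in a fixed order. Such an execution satisfies the GNS model. If nobody executes more than $R$ instructions per round, it also has speed ratio $O(R)$.

The **$j$-prefix** of a copy of $E_i$ is the copy of $E_j$ with which it begins. The adversary cannot stop a busy processor, but it can use a prefix to delay one without exposing any work to thieves.

**Lemma 4.7 (Stalling).** *A processor can spend any number of rounds between $1$ and $3^j$ running $E_j$ alone, with no branch of $E_j$ in its deque when attempts are made. The number need not be fixed in advance.*

*Proof.* Exactly $3^j$ cells of $E_j$ lie in no left branch, and the first instruction is one of them. When such a cell is assigned, every enclosing right branch in $E_j$ has already been popped. In each round, run until the next such cell is assigned. In the final round, run to the end. ∎

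In both constructions, a join is executed in the round in which it becomes ready. Each strategy can fail with small probability. After a failure, every busy processor executes one instruction per round.

#### 4.3.2 Lower Bound with Bounded Speeds

The idea is to keep $2P/3$ processors at identical positions and let the other $P/3$ steal from them repeatedly.

*Proof of Theorem 4.6(b).* Let $j$ be least with $3^j\ge12L$, and let $h=j+1$. Then $4^j=O(L^2)$.

Call a state **$K$-aligned** if all deques are empty and exactly $K$ processors are busy, at corresponding instructions of $K$ disjoint copies of the same $E_\ell$. Here $K$ is a power of two, at most $K^*=2P/3$. The initial state is $1$-aligned.

We describe a recursive strategy that finishes all $K$ copies in the same round. Copies of $E_h$ are run in a single round. Series compositions are handled in order.

Suppose the processors reach forks with branches $E_i$, where $i\ge h$. They execute the forks in one round. For the next $3^j-1$ rounds, every busy processor stalls in the $j$-prefix of its branch without finishing it. Only the $K$ right branches can be stolen during this time.

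*Case 1: $K\le P/3$.* At least $P/3$ processors remain idle. So in each round, each remaining right branch is stolen with probability at least $1-e^{-1/3}>1/4$. Suppose all are stolen.

In one more round, the $2K$ processors finish their $h$-prefixes. They run any remainder of their branches by the $2K$-aligned strategy. After the joins, the state is $K$-aligned again.

*Case 2: $K=K^*$.* Only $P/3$ processors are idle, so at least $P/3$ right branches always remain. Each attempt succeeds with probability at least $1/3$. Suppose every idle processor succeeds.

Now all $P$ processors are busy. Put $i'=\max\{h,i-j\}$ and give them these targets:

- A thief finishes its branch.
- A robbed owner finishes the $i'$-prefix of its left branch.
- An unrobbed owner finishes its left branch and then the $i'$-prefix of its right branch.

Each target is between $W_{i'}-W_j\ge\frac34W_{i'}$ and $2W_i\le4^{j+1}W_{i'}$ instructions away. So all targets can be reached in the same round, using between $1$ and $O(4^j)$ instructions per processor per round. Nobody is idle before that round, so no steal interferes.

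Afterwards, each of the $K$ forks has one finished branch, and its other branch is at the end of its $i'$-prefix. All deques are empty. The state is $K$-aligned, and the strategy continues.

Either case fails with probability at most $P(3/4)^{12L}\le n^{-4}$. There are fewer than $n^2$ forks, so the strategy succeeds with probability at least $1-n^{-2}$. Its speed ratio is $O(4^j)=O(L^2)$.

We now count steals. Let $A_K(i)$ be the number of times Case 2 occurs in a $K$-aligned run of $E_i$, and write $A=A_{K^*}$. Then $A(h)=0$ and
$$A(i+1)=3A(i)+1-A(i').$$
Thus $A(i)\le3^{i-h}/2$, and so $A(i')\le3^{i-j-h}/2$. The ratio $A(i)/3^{i-h}$ equals $1/3$ at $i=h+1$ and loses at most $3^{-j}/6$ per level. It therefore stays at least $1/4$ for $h<i\le L$.

For $K<K^*$, we have
$$A_K(i+1)=2A_K(i)+A_{2K}(i).$$
After division by $3^{i+1-h}$, this describes a walk that descends one level per step and doubles $K$ with probability $1/3$. Since $K^*=2^{p+1}$,
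$$\frac{A_1(L)}{3^{L-h}}\ge\frac14\Pr\big[\mathrm{Bin}(L-h-1,\tfrac13)\ge p+1\big]\ge\frac18 .$$
The last step uses $p+1\le0.3L$ and $h=O(\log L)$.

Each occurrence of Case 2 has $P/3$ steals, and each steal costs a miss. The total is $\Omega(P3^{L-h})=\Omega(Pn^\kappa/L)$. ∎

#### 4.3.3 Lower Bound with Unbounded Speeds

We now want about $Pn^\kappa$ steals spread evenly over the table, so that each one is expensive. Idle thieves must be available at every large fork. We arrange this by staggering parallel branches so that few are in progress at once.

*Proof of the lower bound in Theorem 4.6(c).* Let $\mu=P/(4L^3)\ge1$, and let $h$ be least with
$$4^{L-h}\le\mu\,3^L/L^3.$$
Since $P\le n^{0.4}$ and $2-\kappa>0.41$, we have $h=\Omega(L)$. For large $n$, we get $2\le h<L$ and $3^h\ge L^3$. Call a copy of $E_h$ a *tile*.

For $h\le i<L$, define $d_i=\min\{4^{i-h},\lfloor3^i/L^3\rfloor\}$. Then
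$$\frac{4^{i-h}}{\mu}\le1+d_i\le2\min\Big\{4^{i-h},\frac{3^i}{L^3}\Big\}.\tag{1}$$

**Step 1: a timetable.** Time is divided into slots, and a tile takes one slot. The three stages of $E_{i+1}$ are consecutive. In the parallel stage, the right branch waits $1+d_i$ slots. The left branch waits $1+U$ slots, where $U$ is uniform in $\{0,\dots,d_i\}$, independently for each fork. Each branch then follows its own timetable.

The duration $t_i$ of $E_i$ does not depend on the delays. It satisfies $t_h=1$ and $t_{i+1}=3t_i+1+d_i$. By (1),
$$\frac{t_i}{3^i}\le\frac1{3^h}+\frac{2(i-h)}{3L^3}\le\frac1{L^2}.\tag{2}$$

Let the *load* $X_i(t)$ be the number of tiles and waiting branches in slot $t$ of $E_i$. It is at least $1$ throughout the timetable.

**Step 2: some choice of delays has load at most $P/2$.** Put $\eta=1/(L^2\mu)$ and
$$Z_i=\sum_t\mathbb E\big[(1+\eta)^{X_i(t)}-1\big],\qquad H_i=Z_i+(1+d_i)\eta .$$

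Let $Y(t)$ be the load of one branch $E_i$, including its wait. For either branch, $\sum_t\mathbb E[(1+\eta)^{Y(t)}-1]\le H_i$. For the left branch, averaging over $U$ bounds each term of this sum by
$$\eta+\frac{Z_i}{1+d_i}=\frac{H_i}{1+d_i}.$$

The branches are independent, and $xy-1=(x-1)+(y-1)+(x-1)(y-1)$. Hence
$$Z_{i+1}\le2Z_i+2H_i+\frac{H_i^2}{1+d_i}.$$

Write $Z_i=z_i\,\eta\,4^{i-h}$, so that $z_h=1$. By (1),
$$z_{i+1}\le z_i+1+\frac{(z_i+2)^2}{4L^2}.$$
Induction gives $z_i\le1+2(i-h)\le2L-2$, and so $Z_L\le n^2-1$.

Some choice of delays therefore has $(1+\eta)^{X_L(t)}\le n^2$ for all $t$. Fix this choice. Since $\log_2(1+\eta)\ge\eta$, every load is at most $2L/\eta=P/2$.

**Step 3: following the timetable.** A slot consists of $6L$ rounds. A processor runs a tile by stalling in it for one slot, which Lemma 4.7 allows because $6L\le3^h$.

Let $k$ be least with $3^k\ge L$. For a fork with branches $E_i$, put $i'=\max\{h,i-k\}$. The owner executes the fork in the first round of the parallel stage.

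The processor holding each branch then stalls in that branch's $i'$-prefix. It finishes the prefix exactly when the timetable does, and follows the timetable from there. Thus one stall replaces both the wait and the prefix's own timetable, and the load does not increase.

By (1) and (2), this stall lasts at most
$$6L(1+d_i+t_{i'})\le6L\Big(\frac{2\cdot3^i}{L^3}+\frac{3^{i'}}{L^2}\Big)\le\frac{42}{L}\,3^{i'}\le3^{i'}$$
rounds, so Lemma 4.7 applies.

The plan works provided each such right branch is stolen in the first slot of its stage. That branch is the only entry in its owner's deque. At least $P/2$ attempts occur per round, so it survives the slot with probability at most $e^{-3L}\le n^{-4}$. The whole plan succeeds with probability at least $1-n^{-2}$.

**Step 4: counting misses.** Let $S(i)$ be the number of steals in $E_i$. Then $S(h)=0$ and
$$S(i+1)=4S(i)+1-2S(i').$$
Thus $S(i)\le4^{i-h}/3$, and so $S(i')\le4^{i-k-h}/3$. The ratio $S(i)/4^{i-h}$ equals $1/4$ at $i=h+1$ and loses at most $4^{-k}/6\le1/(6L)$ per level. Hence $S(L)\ge4^{L-h}/12$.

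By the minimality of $h$, we have $4^{L-h}=\Omega(Pn^\kappa/L^6)$. Every thief runs a whole tile from an empty cache, which costs at least $\max\{1,2^h/B\}$ misses. The total is
$$\Omega\Big(4^{L-h}+\frac{n\,2^{L-h}}B\Big)=\Omega\Big(\frac{Pn^\kappa}{L^6}+\frac{\sqrt P\,n^{1+\kappa/2}}{BL^3}\Big).\qquad∎$$

The term with $\sqrt P$ survives even if caches are never emptied. The first tile of a stolen branch reads $2^h$ boundary values from one earlier tile, which a single processor computed. That processor is the thief with probability at most $6L/(P-1)=o(1)$. Different steals need different values, and one miss delivers at most $B$ of them.

### 4.4 Other Applications

In this section $\rho$ is constant and matrices use the bit-interleaved layout.

#### 4.4.1 In-Place Matrix Multiplication

This algorithm runs four half-size products in parallel and then the other four. It is an $(8,2,2,2)$-recursion, so
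$$\mathbb E[Q_P]=O\Big(\frac{n^3}{B\sqrt M}+\frac{\sqrt P\,n^2}{B}+Pn\Big).$$
The first term is the classical lower bound [12, 13]. The third is dominated by the second when $P\le(n/B)^2$. The second is also necessary.

**Proposition 4.8.** *For lock-step processors and $P\le n^2$, this algorithm has $\mathbb E[Q_P]=\Omega(\sqrt P\,n^2/B)$.*

*Proof.* The expected number of steps is $O(n^3+Pn)=O(n^3)$. So for some constant $C$, with probability at least $1/2$ the execution takes at most $Cn^3/P$ rounds of one step per processor. Assume this happens.

If $P<4C$, reading the input proves the claim. Otherwise let $m$ be the least power of two with $(n/m)^2\le P/(4C)$.

A *period* is a maximal stretch during which one processor is busy. It starts with an empty cache. Call a period *short* if all its instructions lie in one call of size $m$, and *long* otherwise.

By (F1), a long period that meets a size-$m$ call executes the call's first or last instruction. So at most two long periods meet each such call.

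Simultaneously active size-$m$ calls update distinct output blocks, so there are at most $(n/m)^2$ of them. Long periods therefore perform at most $2(n/m)^2$ multiplications per round, and at most $n^3/2$ overall.

A short period with $V\le m^3$ multiplications touches at least $V^{2/3}\ge V/m$ entries, by the Loomis–Whitney inequality as in [13]. Short periods thus incur at least $n^3/(2mB)=\Omega(\sqrt P\,n^2/B)$ misses. ∎

#### 4.4.2 The $r$-Way Edit Distance Algorithm

For a constant $r$, split the table into $r\times r$ parts and process the $2r-1$ antidiagonals of parts in order. This is an $(r^2,r,2r-1,1)$-recursion. For any $\epsilon>0$ and sufficiently large $r$,
$$\mathbb E[Q_P]=O\Big(\frac{n^2}{BM}+Pn^{1+\epsilon}\Big).$$

Papadimitriou and Ullman [16] show that evaluating the grid in time $t$ with communication $c$ requires $(c+n)t=\Omega(n^3)$. So every schedule with linear speedup incurs $\Omega(Pn/B)$ misses. The overhead of unmodified RWS is within a factor $O(Bn^\epsilon)$ of this.

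#### 4.4.3 In-Place Floyd–Warshall

The algorithm of [6] has four mutually recursive procedures and span $O(n\log^2n)$. Each procedure makes eight half-size calls and touches $O(1)$ submatrices, so the program is balanced.

Contracting the calls of size $m$ leaves the DAG for size $n/m$. For $w=m^3$ and $m\le c_0\sqrt M$, we therefore have
$$D_w=O\big(\tfrac nm\log^2\tfrac{2n}m\big),\qquad f(w)=O\big(\tfrac{m^2}B+1\big).$$

Apply Theorem 4.3 with $g^{1/3}=\Theta(\min\{c_0\sqrt M,\ n/(\sqrt P\log P)\})$, or with $g=1$ if this minimum is below one. We obtain
$$\mathbb E[Q_P]=O\Big(\frac{n^3}{B\sqrt M}+\frac{\sqrt P\log P\cdot n^2}{B}+Pn\log^2n\Big).$$

### 4.5 Discussions

Bounded speed ratios and the GNS model both give the classical bound on the number of steals. Theorem 4.6 shows that their cache costs can nevertheless differ polynomially. The bound on relative speed is what keeps most steals cheap.

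Our lower bound for bounded speeds uses speed ratio $O(\log^2n)$. We have not determined the exact overhead of edit distance for a fixed constant ratio, and for lock-step processors it may be well below $Pn^\kappa$. Theorem 3.1 holds for all fork-join programs, but our conversion to cache misses needs balance and ignores false sharing. We do not know how far these two restrictions can be relaxed.
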